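# A transition at $\beta=2$ in the universal covariance formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting covariance of smooth linear statistics of a one-cut log-gas is usually fixed by the support $\sigma$ of the limiting density. We ask what happens when the electrostatic equilibrium equation holds on a set $S$ larger than $\sigma$. We assume that the density is in $L^p$ for some $p>1$, and is piecewise analytic and positive on finitely many bounded intervals. For $\beta>2$ and $\sigma$ an interval, the fluctuations are Gaussian and the usual formula holds. For $\beta<2$ and $S$ an interval, they are again Gaussian, but the formula holds with the edges of $S$, however many cuts $\sigma$ has. The change is caused by outliers of density of order $\ln N$, whose profile we compute. At $\beta=2$, for $S$ the whole line and a regular one-cut or arcsine density, we obtain a third universal limit, which is in general not Gaussian.

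*Introduction –* A smooth linear statistic $A=\sum_i a(\lambda_i)$ of $N$ random-matrix eigenvalues fluctuates by an amount of order one. Dyson and Mehta [1] computed its variance for a spectrum filling the line, and Beenakker [2] did so for transmission eigenvalues filling $[0,1]$. Cunden and Vivo [3] combined the two results into one covariance formula. They emphasized that the ensemble enters only through a factor $1/\beta$ and the support $\sigma$ of the limiting density $\rho$. The range $\Lambda$ accessible to the eigenvalues plays no role.

There is, however, a third set between these two. The derivation in [2,3] rests on the equation $\int\rho(x')\ln|x-x'|\,dx'=V(x)+\text{const}$. This equation holds on a *coincidence set* $S$, with $\sigma\subseteq S\subseteq\Lambda$. For the classical ensembles $S=\sigma$. For a gas held together only by a neutralizing background $N\rho$, the set $S$ is the whole line. Which set belongs in the formula, $\sigma$ or $S$?

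The rigorous central limit theorems for general $\beta$ [4–6] exclude this question by assuming $S=\sigma$; see hypothesis (H3) of [6]. The closest work we know is by Fan, Guionnet, Song and Wang [7]. They take $S\setminus\sigma$ to be one nondegenerate point, and show that it captures eigenvalues for $\beta<1$ but not for $\beta>1$. They do not study linear statistics. Outliers of planar gases with a neutralizing background were analyzed at $\beta=2$ in [8].

In this Letter we show that the answer depends on the symmetry class: it is $\sigma$ for $\beta>2$ and $S$ for $\beta<2$.

*Setting and results –* Let $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$ be the circle with coordinate $2\arctan x$. Test functions are real and smooth on this circle. An *interval* is a closed arc of it, or the whole circle. We assume throughout:

**(A)** $\rho$ is a probability density in $L^p$ for some $p>1$. Its support $\sigma$ is a finite union of bounded intervals. Outside a finite set $\Gamma$ containing their endpoints, $\rho$ is positive and real analytic on $\sigma$.

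Put $U(x)=\int\rho(x')\ln|x-x'|\,dx'$ and $V=U+W$, where $W:\bar{\mathbb R}\to[0,\infty]$ is lower semicontinuous and vanishes on $\sigma$. Set $\Lambda=\{W<\infty\}$ and $S=\{W=0\}$. Up to a constant, every continuous potential on a bounded interval with equilibrium density $\rho$ has this form. The eigenvalues have joint density

$$\mathcal P_\beta\propto\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i e^{-\beta NV(\lambda_i)}m(\lambda_i).\tag{1}$$

Here $m=1$ if $\Lambda$ is bounded. Otherwise $m(x)=(1+x^2)^{\beta/2-1}$, a subleading factor that makes (1) normalizable for every $\beta>0$. Averages are written $\langle\cdot\rangle$.

For an interval $\Sigma$, let $a^\Sigma$ be the bounded harmonic extension of $a|_\Sigma$ to $\mathbb C\setminus\Sigma$, and put

$$Q_\Sigma(a,b)=\frac1{2\pi}\int_{\mathbb C}\nabla a^\Sigma\cdot\nabla b^\Sigma=\frac1{\pi^2}\int_0^\infty\varphi(k)\,\mathrm{Re}\big[\tilde a(k)\tilde b^\star(k)\big]dk.\tag{2}$$

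The last expression is the form used in [3]. For $\Sigma=[\lambda_-,\lambda_+]$, mapping $\mathbb C\setminus\Sigma$ to a strip gives $\varphi(k)=k\tanh\pi k$, with $\tilde a$ the Fourier transform of $a\big((\lambda_-e^x+\lambda_+)/(e^x+1)\big)$. For $\Sigma=\bar{\mathbb R}$ one has $\varphi(k)=k$ and the ordinary Fourier transform.

**Theorem 1.** *Assume (A).*

*(i) Let $\beta>2$ and let $\sigma$ be an interval. Put $\Sigma=\sigma$. The mean number of eigenvalues outside any neighborhood of $\sigma$ tends to zero.*

*(ii) Let $0<\beta<2$ and let $S$ be an interval. Put $\Sigma=S$. Let $\omega$ be the bounded harmonic function on $\mathbb C\setminus S$ with boundary values $1$ on $\sigma$ and $0$ on $S\setminus\sigma$. For $f$ supported in the interior of $S\setminus\sigma$,*

$$\frac{\langle\sum_if(\lambda_i)\rangle}{\ln N}\longrightarrow\Big(\frac1\beta-\frac12\Big)\frac1\pi\int f(x)\,\partial_y\omega(x+i0)\,dx.\tag{3}$$

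*In both cases, the centered statistics $A=\sum a(\lambda_i)$ and $B=\sum b(\lambda_i)$ are asymptotically jointly Gaussian, and*

$$\mathrm{Cov}(A,B)\longrightarrow\beta^{-1}Q_\Sigma(a,b).\tag{4}$$

**Theorem 2.** *Let $\beta=2$ and $W\equiv0$. Let $\rho$ be the arcsine density on $\sigma=[\lambda_-,\lambda_+]$, or the equilibrium density of a real analytic potential $V_0$ that is one-cut and regular in the sense of [9]. In the variable $v=\ln\frac{\lambda-\lambda_+}{\lambda-\lambda_-}$, the eigenvalues outside $\sigma$ converge to the stationary determinantal process $\{v_i\}$ with kernel $K(v-v')$, where*

$$K(v)=\frac1{2\sqrt3\,\pi\,\big(1+2\cosh(v/3)\big)}.\tag{5}$$

*Write $a^\circ(v)$ for $a-a^\sigma$ outside $\sigma$. Then $A-\langle A\rangle$ converges, in law and in all moments, to*

$$\mathcal N\big(0,\tfrac12Q_\sigma(a,a)\big)+\Big(\sum_ia^\circ(v_i)-K(0)\!\int\! a^\circ\,dv\Big),\tag{6}$$

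*and the two terms are independent.*

Three remarks are in order. First, for $\beta\le2$ the one-cut hypothesis alone does not imply the formula of [3]. Second, for $\beta<2$ the covariance is more universal than in [3], since it does not see $\sigma$ at all. The oscillations familiar from multi-cut models [5] are absent. Third, the threshold has a simple heuristic explanation. An outlier has fugacity $N^{1-\beta/2}$, as in [7]. When this diverges, the outliers screen perfectly, and the conductor in the electrostatic picture of [10] grows from $\sigma$ to $S$.

*Examples –* Take the density of transmission eigenvalues of an asymmetric chaotic cavity, supported on $[\alpha^2/(\alpha+2)^2,1]$, and let $V=U$ on all of $\Lambda=[0,1]$. This alters the cavity potential only where $\rho=0$. Consider the conductance $G=\sum\lambda_i$ and the shot noise $P=\sum\lambda_i(1-\lambda_i)$. For $\beta>2$ we recover the values in [3],

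$$\mathrm{Var}\,G\to\frac2\beta\frac{(\alpha+1)^2}{(\alpha+2)^4},\qquad \mathrm{Cov}(G,P)\to-\frac2\beta\frac{\alpha^2(\alpha+1)^2}{(\alpha+2)^6}.$$

For $\beta<2$ we get instead $\mathrm{Var}\,G\to1/(8\beta)$, and $G$ and $P$ are asymptotically independent for *every* $\alpha$.

As a second example, take the semicircle law on $[-2,2]$ and $W\equiv0$. At $\beta=4$ the covariance has the kernel $k\tanh\pi k$. At $\beta=2$ the limit is (6), which is not Gaussian if, for instance, $a\ge0$ is nonzero and vanishes on $\sigma$. At $\beta=1$ the Dyson–Mehta formula holds although $\sigma$ is bounded, and the outlier density is $2\ln N/[\pi^2(x^2-4)]$ to leading order.

*Derivation –* The substitution $\lambda\mapsto\tan(\lambda/2)$ turns (1) into a gas on $\mathbb T=\mathbb R/2\pi\mathbb Z$. Write $z=x+iy$ for points of the cylinder $\mathbb C/2\pi\mathbb Z$, and put

$$L(z)=\ln|2\sin\tfrac z2|,\quad\kappa(z)=\tfrac12\cot\tfrac z2,\quad d(x,x')=e^{L(x-x')},\quad\ell=\ln N.$$

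We keep the other symbols. The density is proportional to $\prod_{i<j}d(\lambda_i,\lambda_j)^\beta\prod_iw(\lambda_i)$, with $w=e^{h-\beta N(U+W)}$ and $U=L*\rho$. The function $h$ is smooth, analytic near $\sigma$, and independent of $N$. By (A), $U$ is Hölder continuous.

The form $Q_\Sigma$ is conformally invariant, and $Q_\Sigma(a,a)=Q_{\mathbb T}(a^\Sigma,a^\Sigma)$. Let $\mathcal Hg=L*g'$. In Fourier series one checks that $\mathcal H^2=-\pi^2$ modulo constants and that $\int g\,(\mathcal Hg)'=Q_{\mathbb T}(\mathcal Hg,\mathcal Hg)$. We write $\xi(f)$ for the centered linear statistic of $f$, and $\|\cdot\|$ for the $L^2$ norm of a random variable.

**1. Concentration.** For absolutely continuous $f$ define the seminorm

$$[f]=\inf\Big\{\|q\|_{L^1(\mathbb T^2)}+\|qd\|_{L^2(\mathbb T^2)}:\ f'(x)=\int\big(q(x,x')-q(x',x)\big)dx'\Big\}.$$

**Lemma 1.** *For any number of particles and any integrable weight,*
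$$\ln\langle e^{t\xi(f)}\rangle\le|t|[f]+2t^2[f]^2/\beta.$$

*Proof.* We run Maurey's argument [11] with the following inequality [12, Theorem 1.2]. If nonnegative functions on $\mathbb Z^n$ satisfy
$$F_1(H)F_2(H')\le F_3\big(\lfloor\tfrac{H+H'}2\rfloor\big)F_4\big(\lceil\tfrac{H+H'}2\rceil\big)\quad\text{for all }H,H',$$
then $\sum F_1\sum F_2\le\sum F_3\sum F_4$.

By weak approximation we may replace the weight by a finitely supported measure on $(0,2\pi)$. Encode two configurations $X,X'$ by their counting functions $H,H'$, and put $D=H-H'$. The floor and ceiling of $(H+H')/2$ encode configurations $X^-,X^+$, which take alternate points of the multiset $X\cup X'$. Passing to $X^\pm$ preserves the product of the one-body weights. It lowers the number of same-configuration pairs in $(x,x']$ by $\lfloor(D(x)-D(x'))^2/4\rfloor$.

For $0<a<b<2\pi$ and $\epsilon\to0$,
$$-L(b-a)=\int_\epsilon^a\!\int_b^{2\pi-\epsilon}\frac{dx'\,dx}{d(x,x')^2}+L(2\epsilon)-L(a)-L(b)+o(1).$$
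Sum this over pairs. The one-body terms cancel, so $\mathcal P(X)\mathcal P(X')=e^{-\beta\mathcal E}\mathcal P(X^-)\mathcal P(X^+)$, where
$$\mathcal E=\iint_{x<x'}\Big\lfloor\frac{(D(x)-D(x'))^2}4\Big\rfloor\frac{dx\,dx'}{d(x,x')^2}.$$
Every integer $j$ satisfies $|j|\le1+2\lfloor j^2/4\rfloor^{1/2}$. Hence
$$\Big|\sum_Xf-\sum_{X'}f\Big|=\Big|\iint(D(x)-D(x'))\,q\Big|\le\|q\|_{L^1}+2\|qd\|_{L^2}\sqrt{2\mathcal E}.$$
Maximizing over $\mathcal E$ and applying [12] gives
$$\ln\big(\langle e^{t\xi(f)}\rangle\langle e^{-t\xi(f)}\rangle\big)\le|t|[f]+2t^2[f]^2/\beta.$$
The second factor is at least $1$ by Jensen's inequality. ∎

Thus each $L^k$ norm of $\xi(f)$ is $O([f])$. If another law has relative entropy at most $C\ell$ with respect to such a gas, the entropy inequality shows that

$$\text{the two means of }\textstyle\sum f(\lambda_i)\text{ differ by }O(\sqrt\ell\,[f]).\tag{7}$$

If $f$ is supported in an arc $I$ of length $r\le2\pi$, then

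$$[f]+[\mathcal Hf]\le C\Big(r\int f'^2\Big)^{1/2}.\tag{8}$$

For $[f]$, take $q=f'(x)1_I(x')/r$. For $[\mathcal Hf]$, use a dyadic partition of unity around $I$. Near $I$, use the $L^2$ boundedness of $\mathcal H$. At distance $\varrho\ge r$, use $|\mathcal Hf|+\varrho|(\mathcal Hf)'|\le C\|f\|_\infty r/\varrho$.

Finally, $Q_{\mathbb T}(f,f)\le C[f]^2$. This follows by duality, since $\iint(D(x)-D(x'))^2d^{-2}$ is a constant multiple of $Q_{\mathbb T}(D,D)$ for smooth $D$.

**2. An a priori bound on the potential.** For $N'\in\{N-1,N\}$ particles let
$$\Phi(z)=\sum_{i\le N'}L(z-\lambda_i)-NU(z),\qquad\Phi_i(z)=\Phi(z)-L(z-\lambda_i).$$
A star denotes the maximum over the cylinder. By subharmonicity it is attained on $\sigma$. We use weighted polynomial estimates in the spirit of [13].

Choose $r=N^{-C}\le1/N$ so that $NU$ oscillates by at most $1$ on disks of radius $r$. Cauchy's estimate for $\prod_i\sin\frac{z-\lambda_i}2$ gives

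$$\Phi(z)\ge\Phi^*-\tau\ \Longrightarrow\ \Phi\ge\Phi^*-\tau-2\ \text{ within distance }re^{-\tau}/12\text{ of }z.\tag{9}$$

Taking $\tau=0$ yields

$$e^{\beta\Phi^*}\le N^C\int_\sigma e^{\beta\Phi}.\tag{10}$$

Both statements also hold for $\Phi_i$.

**Lemma 2.** *Let the weight be $w$ times a function with values in $[N^{-C_0},N^{C_0}]$. Then $\|\Phi^*\|$, $\|\Phi_i^*\|$ and $\|\Phi(z)\|$ are $O(\ell)$, uniformly for $1/N\le|y|\le2$.*

*Proof.* We may replace $NU$ by $N'U$ in $\Phi$, which changes these quantities by $O(1)$ and preserves (9) and (10). By (10), the conditional density of $\lambda_i$ given the other particles is at most $N^Ce^{\beta(\Phi_i-\Phi_i^*)}$. So $\tau=\max_i(\Phi_i^*-\Phi_i(\lambda_i))$ exceeds $t$ with probability at most $N^Ce^{-\beta t}$, and $\|\tau\|=O(\ell)$.

By (9), $\Phi\ge\Phi_i^*-2\tau-C\ell$ on the circle of radius $re^{-\tau}/12$ about $\lambda_i$. Also $\Phi_i^*\ge\Phi^*-\ln2$. Outside these disks $\Phi$ is superharmonic, so $\Phi\ge\Phi^*-2\tau-C\ell$ there. Since $\Phi\to0$ at the ends of the cylinder, all three quantities are $O(\tau+\ell)$. ∎

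**3. The cost of inserting a particle in the bulk.** In Steps 3 and 4, $\Phi$ involves $N-1$ particles, and $\langle\cdot\rangle_0$ refers to the $(N-1)$-particle gas with weight $w$. Put $\eta=\ell^{3/4}/N$.

**Lemma 3.** *For small fixed $\delta$, locally uniformly in $x_0\in\sigma\setminus\Gamma$,*
$$\ln\langle e^{\beta\Phi(x_0+i\eta)}\rangle_0=\beta\langle\Phi(x_0+i\delta)\rangle_0+\big(\beta/2+O(\delta)+o(1)\big)\ell.$$

*Proof.* We use a local version of the loop equations of [4,14]. Let $z_0=x_0+i\eta$. For $t\in[0,1]$, let $\langle\cdot\rangle_t$ be the gas tilted by $e^{\beta t\Phi(z_0)}$, with density $\mathcal P_t$. Lemmas 1 and 2 apply to it. Its entropy relative to $\mathcal P_0$ is at most $\beta t(\langle\Phi(z_0)\rangle_t-\langle\Phi(z_0)\rangle_0)=O(\ell)$, so (7) applies too.

Continue $\rho$, $h'$ and $U'$ analytically from the real axis to a fixed square about $x_0$, and put
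$$s(z)=\sum_i\kappa(z-\lambda_i)-N(\kappa*\rho)(z),\qquad Y(z)=\sum_i\kappa(z-\lambda_i)-NU'(z).$$
For $y>0$ we have $Y=s-i\pi N\rho$ and $\partial_y\Phi=-\mathrm{Im}\,s$. Lemma 2 and harmonicity give $\|s\|\le C\ell/y$ for $y\ge2/N$. For smaller $y$, $|s|\le CN/y\le C'/y^2$.

Let $\Theta=\frac2\beta h'+t\kappa(z-z_0)+t\kappa(z-\bar z_0)$. Let $\chi$ be a cutoff supported in $\sigma\setminus\Gamma$ and equal to $1$ on the real points of the square. The principal part of $Y^2+(1-\frac2\beta)Y'+\Theta Y$ at a particle $\lambda_i$ in the square is
$$\frac2{\beta\mathcal P_t}\,\partial_{\lambda_i}\frac{\mathcal P_t\,\chi(\lambda_i)}{z-\lambda_i}.$$
For $y\neq0$ this is integrable and has mean zero. Subtracting these terms removes all real poles. Therefore
$$\big\langle Y^2+(1-\tfrac2\beta)Y'+\Theta Y\big\rangle_t+\pi^2N^2\rho^2-\frac{t\langle Y(z_0)\rangle_t}{z-z_0}-\frac{t\langle Y(\bar z_0)\rangle_t}{z-\bar z_0}$$
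extends holomorphically to the square. By the bounds on $s$ it is $O(N\ell/y^4)$. Its log-modulus is subharmonic and $\ln|y|$ is integrable, so it is $O(N\ell)$ on a smaller square. For $y\ge2/N$ this reads

$$2\pi iN\rho\,\langle s\rangle_t=\Big\langle s^2+(1-\tfrac2\beta)Y'+t\frac{Y(z)-Y(z_0)}{z-z_0}+t\frac{Y(z)-Y(\bar z_0)}{z-\bar z_0}\Big\rangle_t+O(N\ell).\tag{11}$$

First take $t=0$, and put $M(y)=y|\langle s(x+iy)\rangle_0|$. By (8) and a dyadic partition, $[\kappa(z-\cdot)]\le C/y$, so $\mathrm{Var}\,s\le C/y^2$. The inequality $|\kappa'|\le-\mathrm{Im}\,\kappa/y$ gives $|\langle Y'\rangle_0|\le C(N+|\langle s\rangle_0|)/y$. Hence (11) implies
$$M\le C+CM^2/(Ny)\qquad(\eta/2\le y\le1/\ell).$$
At $y=1/\ell$ we know $M=O(\ell)$, so the last term is $o(1)$. Since $M$ is continuous and $N\eta\to\infty$, it follows that $M=O(1)$ on the whole range.

By (7) and Lemma 1, we now have $\|s\|\le C(\sqrt\ell/y+\ell^2)$ under every $\mathcal P_t$, for $\eta/2\le y\le2\delta$. Insert this in (11), using Cauchy's estimate for derivatives. The leading term on the right is $-2\pi iN\rho\,t/(z-\bar z_0)$. For $\eta\le y\le\delta$ we obtain
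$$\langle s(x_0+iy)\rangle_t=\frac{it}{y+\eta}+O\Big(\ell+\frac\ell{Ny^2}+\frac{\sqrt\ell}{N\eta y}\Big).$$
Integrate in $y$, and apply (7) to $\Phi(x_0+i\delta)$. This gives
$$\langle\Phi(z_0)\rangle_t=\langle\Phi(x_0+i\delta)\rangle_0+(t+O(\delta)+o(1))\ell.$$
Finally, $\ln\langle e^{\beta\Phi(z_0)}\rangle_0=\beta\int_0^1\langle\Phi(z_0)\rangle_t\,dt$. ∎

**4. The outliers.** Let $Z=\int e^{\beta\Phi+h-\beta NW}dx$ and $R=\langle Z\rangle_0/N$. The one-point function of the $N$-particle gas is

$$n=e^{h-\beta NW}\Psi,\qquad\Psi(z)=\langle e^{\beta\Phi(z)}\rangle_0/R.\tag{12}$$

Thus $\int_\sigma\Psi\le CN$, and $\Psi\le N^C$ everywhere by (10).

The law of $N-1$ of the $N$ particles is $\mathcal P_0Z/\langle Z\rangle_0$. Since $\Phi$ has mean zero on $\mathbb T$, (10) gives $N^{-C}\le Z\le Ce^{\beta\Phi^*}$. By Lemma 2, this law has entropy $O(\ell)$ relative to $\mathcal P_0$. By (7), $n$ and the one-point function of $\mathcal P_0$ differ by $O(\sqrt\ell)$ on each smooth test function.

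Put $u_N=\beta\langle\Phi\rangle_0/\ell$. It suffices to argue along subsequences. By Lemma 2 we may assume that $u_N\to u$ locally uniformly off $\mathbb T$, with $u$ bounded and harmonic. We may also assume that $\ell^{-1}\ln R\to c\in[-\infty,\infty]$.

The Fourier coefficients of $u_N|_{\mathbb T}$ are uniformly bounded. For frequencies up to $N$ use Lemma 2 at $y=1/N$; for higher frequencies the trivial bound suffices. So $u_N|_{\mathbb T}$ converges as a distribution to the boundary values of $u$, and

$$\nu_N:=(n-N\rho)/\ell\longrightarrow\nu,\qquad \beta L*\nu=u|_{\mathbb T}.\tag{13}$$

Off $\sigma$, the $u_N$ are subharmonic and uniformly bounded above. By [15], $u$ extends subharmonically there, and $\limsup\sup_Eu_N\le\sup_Eu$ for compact $E$ disjoint from $\sigma$. Off $\sigma$ we have $\Delta u=2\pi\beta\nu$. Three facts determine $u$.

*(a) The function $u$ has continuous boundary values $c+1-\beta/2$ on $\sigma\setminus\Gamma$.* Comparing different $\delta$ in Lemma 3 shows that $u(x+i\delta)$ has a locally uniform limit $u(x)$, and that
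$$\ell^{-1}\ln\Psi(x+i\eta)\to u(x)+\beta/2-c.$$
Let $I\subset\sigma\setminus\Gamma$ be a closed arc. On $I$ we have $\Phi(x)\le\Phi(x+i\eta)+CN\eta$, while $\int_I\Psi$ has order $N$ by (13). Hence $\max_Iu+\beta/2-c\ge1$.

Conversely, $\Phi(x+i\eta)$ is at most the Poisson integral of $\Phi|_{\mathbb T}$. By Hölder's inequality the same holds for $\ln\Psi$. The Poisson kernel averaged over $x\in I$ is at most $1/|I|$ and has mass $O(\eta)$ off $\sigma$. Jensen's inequality then bounds the average of $\ln\Psi(x+i\eta)$ over $I$ by $\ell+O(1)$. So $\min_Iu+\beta/2-c\le1$. Shrinking $I$ proves (a), and shows that $c$ is finite.

*(b) The boundary values satisfy $u\le c$ almost everywhere in the interior of $S\setminus\sigma$.* Let $b$ be a smooth probability density supported there. Jensen's inequality, (12) and (13) give
$$\ell\int bu_N-\ln R\le\ln\int b\Psi\le\ln(C\ell).$$

*(c) If $x\notin\sigma$, and either $x\notin S$ or $u(x)<c$, then $n\to0$ uniformly near $x$.* The first case follows from (12) and $\Psi\le N^C$. In the second, $u_N\le c-\epsilon$ on a fixed disk about $x$ for large $N$. For $x'$ near $x$, $\Phi(x')$ is at most its average over a circle of small fixed radius. That average is a constant plus a Lipschitz linear statistic. Lemma 1 gives $\Psi(x')\le CN^{c-\epsilon}/R\to0$.

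Now put $\psi_0=c+1-\beta/2-u$. This function is bounded and superharmonic off $\sigma$, with zero boundary values off $\Gamma$. It is therefore the Green potential of $\beta\nu$ in the complement of $\sigma$, and in particular $\psi_0\ge0$.

If $\beta>2$, this gives $u<c$ everywhere off $\sigma$. Then (c) proves the assertion in Theorem 1(i).

If $\beta<2$, (c) gives $\psi_0\le1-\beta/2$ on the support of $\nu$ outside $\sigma$. By the Maria–Frostman principle [16], a bound for a Green potential on the support of its measure holds everywhere. Hence $u\ge c$. With (b), $u$ has boundary values $c$ on $S\setminus\sigma$, and by (c) it is harmonic off $S$. Therefore
$$u=c+(1-\beta/2)\,\omega.$$
Taking the Laplacian proves (3). By reflection and Hopf's lemma, $\nu$ has a smooth, strictly positive density in the interior of $S\setminus\sigma$. Moreover, $L*\nu$ is constant there.

**5. Gaussian fluctuations.** Take $\Sigma=S$ for $\beta<2$ and $\Sigma=\sigma$ otherwise, and add the endpoints of $\Sigma$ to $\Gamma$. We claim that for $g\in C_c^\infty(\Sigma\setminus\Gamma)$ and smooth $f$,

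$$\langle\xi(\mathcal Hg)e^{i\xi(f)}\rangle=\frac i\beta\Big(\int gf'\Big)\langle e^{i\xi(f)}\rangle+o(1).\tag{14}$$

For $\psi\in C_c^\infty(\Sigma\setminus\Gamma)$ let $\mathcal L=\mathcal P^{-1}\sum_i\partial_{\lambda_i}(\psi(\lambda_i)\mathcal P)$. Integration by parts gives $\langle\mathcal L\rangle=0$ and
$$\langle\mathcal Le^{i\xi(f)}\rangle=-i\Big(\int\psi f'n\Big)\langle e^{i\xi(f)}\rangle+O(1).$$
With the smooth kernel $J(x,x')=(\psi(x)-\psi(x'))\kappa(x-x')$,
$$\mathcal L=\frac\beta2\sum_{i,j}J(\lambda_i,\lambda_j)+\sum_i\big((1-\tfrac\beta2)\psi'+\psi h'-\beta N\psi U'\big)(\lambda_i).$$
Expand around $n=N\rho+\ell\nu_N$. The term quadratic in $\xi$ is $O(1)$ in $L^2$, by Lemma 1 and the Fourier expansion of $J$. So, in $L^2$,
$$\mathcal L=\beta\,\xi\Big(-N\mathcal H(\psi\rho)+\ell\int J(\cdot,x')\nu_N(x')\,dx'\Big)+O(1).$$

If $g$ is supported in $\sigma$, take $\psi=g/\rho$ and divide by $N$ to obtain (14). If $g$ is supported in $S\setminus\sigma$, take $\psi=g/\nu$ and divide by $\ell$. In this case $\psi\rho=0$ and $\ell^{-1}\int\psi f'n\to\int gf'$. By Step 4,
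$$\int J(\cdot,x')\nu_N(x')\,dx'\longrightarrow\psi\,(L*\nu)'-\mathcal H(\psi\nu)=-\mathcal Hg$$
in $C^1$, and (14) follows again. A general $g$ is a sum of these two types.

Apply (14) to $f=t\mathcal Hg+b$, where $b$ is smooth and vanishes near $\Sigma$, and integrate in $t$. We find that $\xi(\mathcal Hg)$ is asymptotically Gaussian with variance $Q_{\mathbb T}(\mathcal Hg,\mathcal Hg)/\beta$, and asymptotically independent of $\xi(b)$.

**6. Removing the singular points.**

**Lemma 4.** *For smooth $a$ and $\epsilon>0$, there are $g\in C_c^\infty(\Sigma\setminus\Gamma)$ and a smooth $b$ vanishing near $\Sigma$ such that*
$$[a^\Sigma-\mathcal Hg]+[a-a^\Sigma-b]<\epsilon.$$

*Proof.* On $\mathbb T$ write $a^\Sigma=\mathcal Hg+\text{const}$, where $g$ is a multiple of the harmonic conjugate of $a^\Sigma$. By reflection symmetry, $g$ can be taken to vanish off $\Sigma$. After mapping the complement of $\Sigma$ to a disk, $a^\Sigma$ and its conjugate are smooth up to the boundary. So at distance $r$ from an endpoint of $\Sigma$, both $g$ and $a-a^\Sigma$ are $O(r^{1/2})$, with derivatives $O(r^{-1/2})$.

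By (8) and a dyadic partition, cutting both off within distance $r$ of the endpoints costs $O(r^{1/2})$. This produces $b$, and makes $g$ smooth and supported in the interior of $\Sigma$.

Let $x_*\in\Gamma$ be an interior point of $\Sigma$. If $g(x_*)=0$, cutting $g$ off within distance $r$ of $x_*$ costs $O(r)$ by (8). It therefore suffices to find a smooth $g_*$, supported near $x_*$, with $g_*(x_*)=1$ and $[\mathcal Hg_*]$ arbitrarily small.

Fix a small $\theta$. Let $b_0=1/2\pi$, and let $b_j\le2\theta^{-j}$ be smooth probability densities on $x_*+(\theta^j,2\theta^j)$. Define $f$ by $f'=b_k-b_0$. The terms of $q=\sum_{j=1}^kb_j(x)b_{j-1}(x')$ have disjoint supports, so
$$[f]\le k+C\sqrt{k/\theta}.$$
The function $\mathcal Hf=L*b_k$ equals $k\ln\theta+O(1)$ at $x_*$, and is bounded in $C^1$ away from $x_*$. Put $g_*=\chi\mathcal Hf/\mathcal Hf(x_*)$, with $\chi$ a fixed cutoff equal to $1$ near $x_*$. Since $\mathcal H^2=-\pi^2$, we get $\limsup_{k\to\infty}[\mathcal Hg_*]\le\pi^2/|\ln\theta|$. Now let $\theta\to0$. ∎

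For $\beta\ne2$, Step 4 shows that $\xi(b)\to0$ in $L^1$, and hence in $L^2$ by Lemma 1. The seminorm $[\cdot]$ controls both $\|\xi(\cdot)\|$ and $Q_{\mathbb T}^{1/2}$. Step 5 and Lemma 4 therefore show that $\xi(a)$ converges to a centered Gaussian of variance $Q_\Sigma(a,a)/\beta$. Moments converge by Lemma 1. Linearity in $a$ gives joint convergence and (4). This proves Theorem 1.

**7. The critical case.** Return to the line, with $\beta=2$ and $\sigma=[-1,1]$. As in [8], we identify a limit of reproducing kernels. Let $\gamma(z)=\exp\big(-N\int\rho(x)\ln(z-x)\,dx\big)$. Up to a conjugation, the correlation kernel of the gas is the reproducing kernel of
$$\mathcal F_N=\{p\gamma:\deg p<N\}\subset L^2(\mathbb R).$$

Put $\zeta=z+\sqrt{z^2-1}$ and $F_j=(2\pi)^{-1/2}(z^2-1)^{-1/4}\zeta^{1/2-j}$. The $F_j$ with $j\ge1$ are an orthonormal basis of the Hardy space of functions on $\bar{\mathbb C}\setminus\sigma$ vanishing at infinity. Its norm is $\|F\|_\sigma^2=\int_\sigma(|F_+|^2+|F_-|^2)$, where $F_\pm$ are the two boundary values.

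On $\mathbb R\setminus\sigma$, in the variable $v$, the kernel $\mathcal S=\sum_{j\ge1}F_j\otimes F_j$ sums, up to a conjugation by signs, to $1/[8\pi\cosh((v-v')/4)]$. Its Fourier symbol is $1/(2\cosh2\pi k)$. In particular, restriction from the Hardy space to $L^2(\mathbb R\setminus\sigma)$ is bounded.

Normalize $V_0=U$ on $\sigma$, taking $V_0=\infty$ off $\sigma$ in the arcsine case. Let $p_j$ be the orthonormal polynomials for $e^{-2NV_0}$. We use the known asymptotics
$$p_{N-j}\gamma\to F_j\quad\text{locally uniformly off }\sigma,\qquad j=0,1.$$
They are proved in [9], and in [17] for the arcsine case. Expand the three-term recurrence at infinity and use induction. This extends the limit to every fixed $j$, and shows that the recurrence coefficients of index $N-j$ tend to $\frac12$ and $0$.

*Upper bound.* Finite sums $F=(1-z^2)\sum_{j\ge3}c_jF_j$ are dense in the Hardy space, because $(1-\zeta^{-2})^2$ is outer. Put $F^N=(1-z^2)\sum c_jp_{N-j}\gamma\in\mathcal F_N$. The recurrence and orthonormality give $\limsup\int_\sigma|F^N|^2\le\|F\|_\sigma^2$. Also $F^N\to F$ in $L^2(\mathbb R\setminus\sigma)$. Indeed, each $p_{N-j}\gamma$ is bounded in that space, and the factor $1-z^2$ vanishes at the edges.

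*Lower bound.* A bounded sequence $F^N\in\mathcal F_N$ has a subsequence converging weakly in the Hardy space, to $F$ say. On $\sigma$ we have $F^N_-=e^{iN\vartheta}F^N_+$, with $|\vartheta'|=2\pi\rho$. Expand $\int_\sigma|F^N_+-F_+-e^{-iN\vartheta}F_-|^2\ge0$ and use the Riemann–Lebesgue lemma. This gives $\liminf\int_\sigma|F^N|^2\ge\|F\|_\sigma^2$. The integral over $\mathbb R\setminus\sigma$ is weakly lower semicontinuous.

Together, the two bounds show that the norm of each finite combination of point evaluations off $\sigma$ converges. By polarization and Montel's theorem, the kernels converge locally uniformly to the reproducing kernel for the norm $\|F\|_\sigma^2+\int_{\mathbb R\setminus\sigma}|F|^2$. On $\mathbb R\setminus\sigma$ this kernel is $\mathcal S(1+\mathcal S)^{-1}$. Its symbol is $1/(1+2\cosh2\pi k)$, whose inverse Fourier transform is (5).

This proves convergence of the outliers, and so of $\xi(b)$ for $b$ vanishing near $\sigma$. Step 5, Lemma 4 and the decay $a^\circ(v)=O(e^{-|v|/2})$ then give (6). Moments converge by Lemma 1. This proves Theorem 2.

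*Conclusions –* Under assumption (A), the set that enters the covariance formula is the support for $\beta>2$ and the coincidence set for $\beta<2$, whenever the set in question is an interval. A vanishing fraction of the eigenvalues thus changes the fluctuations at leading order. At $\beta=2$ we determined the limit only in the setting of Theorem 2. Its extension to all densities satisfying (A) remains open, as do the case of disconnected $S$ for $\beta<2$ and the rate of convergence in (4).
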